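# A Short Proof of the Cai–Zhou Theorem on Single-Machine Scheduling with Exponential Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ jobs with independent exponential processing times on a single machine. Each job has a stochastic cost function that is independent of the processing times and has a finite, non-decreasing mean. Cai and Zhou proved that if the products of processing rate and mean cost can be ranked by their increments, then it is optimal to process the jobs in that order, largest increments first. We give an elementary two-step proof of this theorem in its full generality. The cost paid at the completion of a job is replaced, with no change in expectation, by a cost that accrues while the job is on the machine. The stated sequence then minimizes the new cost for every realization of the processing times. The argument needs no convolution, Stieltjes integration, approximation or case distinction, and it allows infinite expected costs.

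**Key words:** Cost densities, Exponential processing times, Sample paths, Single machine, Stochastic cost functions, Stochastic scheduling

## 1. Introduction

The problem treated here is as follows. One machine is to process jobs $1,\dots,n$, starting at time zero, without preemption or idle time. The processing times $p_1,\dots,p_n$ are independent, and $p_i$ is exponential with rate $\lambda_i>0$. A *sequence* $\pi$ is an ordering of the jobs, and $C_i=C_i(\pi)$ is the time at which job $i$ is completed under $\pi$. We seek a sequence minimizing the expected total cost

$$\mathrm{ETC}(\pi)=\mathrm{E}\left[\sum_{i=1}^n f_i(C_i(\pi))\right], \tag{1.1}$$

where, for each $i$,

- $\{f_i(t):t\geqslant 0\}$ is a stochastic process independent of $(p_1,\dots,p_n)$, and
- the mean function $m_i(t)=\mathrm{E}[f_i(t)]$ is finite and non-decreasing.

As is implicit in writing (1.1), the processes are measurable and the expectation exists. Its value may be $+\infty$. The problem is denoted by $1\mid p_j\sim\exp(\lambda_j)\mid \mathrm{E}[\sum f_j(C_j)]$.

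The main theorem of Cai and Zhou (2005) states that $(1,\dots,n)$ is optimal if, on every time interval, the increment of $\lambda_i m_i$ is non-increasing in $i$. The work closest to this theorem and to our proof is reviewed below.

Pinedo (2002) treated deterministic costs, assuming that the order of the products of rate and weight agrees with the order of steepness of the unweighted cost functions. His approach resolves the costs into unit penalties and appeals to a separate theorem on the weighted number of tardy jobs; see also Pinedo (2020). Righter and Shanthikumar (1992) handled job-dependent costs through bivariate characterizations of the likelihood ratio and hazard rate orders.

Cai and Zhou (2005) removed Pinedo's agreement condition and allowed stochastic costs. Their proof evaluates the expected effect of interchanging two adjacent jobs. It computes the density of $p_i+p_j$, separately for equal and unequal rates, expresses each $m_i$ as a Lebesgue–Stieltjes integral, reverses the order of integration, and checks the sign of the resulting kernel. Cai et al. (2007) later studied a wider class of distributions, defined through characteristic functions.

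Lawler and Sivazlian (1978) studied a deterministic model in which a job pays the integral of a cost density over its processing interval, and obtained ordering rules that extend the ratio rule of Smith (1956). Etesami (2019) derived a dominance rule for costs of this form by optimal control.

Jäger and Skutella (2018) analysed the weighted shortest expected processing time first (WSEPT) rule for linear costs on parallel machines. They replaced each weight $w_j$ by the random weight $w_jp_j/\mathrm{E}[p_j]$, so that WSEPT follows Smith's rule in every realization.

In this paper, we observe that (1.1) is exactly the expectation of a cost of the Lawler–Sivazlian type, with densities $\lambda_i m_i$. The hypothesis of Cai and Zhou says that the differences of these densities are monotone. Their theorem thus reduces to the fact that the integral of a non-decreasing function cannot increase when the interval of integration is moved to the left.

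Neither ingredient is new in itself. The identity (2.2) below is the simplest case of the intensity formula for point processes (see Brémaud, 1981), and the interchange step belongs to the deterministic theory just described. Our contribution is to combine them into a proof of the theorem, which to our knowledge has not been done before. Both steps are proved in full, and no result on scheduling is quoted.

Section 2 contains the proof and a short derivation of the two due date theorems of Cai and Zhou. Section 3 applies the argument to two further situations, and Section 4 concludes.

## 2. Main results

The assumptions stated with (1.1) are in force throughout this section.

**THEOREM 1** (Cai and Zhou, 2005). *For the problem $1\mid p_j\sim\exp(\lambda_j)\mid \mathrm{E}[\sum f_j(C_j)]$, suppose that*

$$\lambda_i[m_i(t)-m_i(s)]\leqslant\lambda_j[m_j(t)-m_j(s)]\quad\text{for all } i>j \text{ and } t>s\geqslant 0. \tag{2.1}$$

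*Then the sequence $(1,2,\dots,n)$ is optimal.*

*Proof.* Subtracting the constant $m_i(0)$ from $f_i$ affects neither (2.1) nor the comparison of sequences. We may therefore assume that $h_i=\lambda_i m_i$ is non-negative. Let $S_i=C_i-p_i$ be the starting time of job $i$.

*Step 1.* The density of $p_i$ at $x$ is $\lambda_i\Pr(p_i>x)$. Hence, by Tonelli's theorem, for every $s\geqslant0$,

$$\mathrm{E}[m_i(s+p_i)]=\int_0^\infty h_i(s+x)\Pr(p_i>x)\,\mathrm{d}x=\mathrm{E}\left[\int_s^{s+p_i}h_i(t)\,\mathrm{d}t\right]. \tag{2.2}$$

Conditioning on the processing times gives $\mathrm{ETC}(\pi)=\sum_i\mathrm{E}[m_i(S_i+p_i)]$. Since $S_i$ is independent of $p_i$, we can apply (2.2) given $S_i=s$, and obtain

$$\mathrm{ETC}(\pi)=\mathrm{E}[K(\pi)],\quad\text{where}\quad K(\pi)=\sum_{i=1}^n\int_{S_i}^{C_i}h_i(t)\,\mathrm{d}t. \tag{2.3}$$

*Step 2.* Fix the values of $p_1,\dots,p_n$. If $\pi\neq(1,\dots,n)$, then some job $i$ immediately precedes a job $j<i$. Let $[a,b]$ be the interval that they occupy together, and put $D=h_j-h_i$. In either order, the two jobs contribute

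$$\int_a^b h_i(t)\,\mathrm{d}t+\int_0^{p_j}D(S_j+x)\,\mathrm{d}x \tag{2.4}$$

to $K$. Interchanging them lowers $S_j$ from $a+p_i$ to $a$ and moves no other job. As $D$ is non-decreasing by (2.1), $K$ does not increase.

Each such interchange removes one inversion, so finitely many of them lead to $(1,\dots,n)$. Thus $K(1,\dots,n)\leqslant K(\pi)$ for every realization, and the theorem follows on taking expectations. □

*Remark 1.* The integrals in (2.4) are finite, because their integrands are monotone on compact intervals. No two expected total costs are ever subtracted, so the proof remains valid when some of them are infinite.

*Remark 2.* Cai and Zhou also express their hypothesis in the form $\int\phi\,\lambda_i\mathrm{d}m_i\leqslant\int\phi\,\lambda_j\mathrm{d}m_j$, for all $i>j$ and all measurable $\phi\geqslant0$. Our proof does not use this form, but covers it as well. Condition (2.1) implies it, since $\lambda_j\mathrm{d}m_j=\lambda_i\mathrm{d}m_i+\mathrm{d}D$. Conversely, the choice $\phi=I_{(s,t]}$, where $I$ denotes an indicator, gives (2.1) for the right-continuous versions $m_i(t+)$. These differ from the $m_i$ at no more than countably many points. As each $C_i$ has a density, they yield the same expected costs.

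The following example shows what is gained by passing to $K$.

**EXAMPLE 1.** Let $n=2$ and $f_i(t)=w_it$, with $\lambda_1w_1\geqslant\lambda_2w_2>0$. The realized cost of $(2,1)$ minus that of $(1,2)$ is $w_1p_2-w_2p_1$, which takes both signs. In contrast, (2.4) gives

$$K(2,1)-K(1,2)=(\lambda_1w_1-\lambda_2w_2)\,p_1p_2\geqslant0 .$$

Both differences have mean $w_1/\lambda_2-w_2/\lambda_1$. For linear costs, $K=\sum_i\lambda_iw_ip_i(S_i+p_i/2)$ is the randomly weighted sum of midpoints that appears in Jäger and Skutella (2018).

We turn next to the due date costs

$$f_i(t)=w_iG(t-d_i),\qquad G(x)=\begin{cases}g(x)&\text{if }x>0,\\ 0&\text{if }x\leqslant 0,\end{cases} \tag{2.5}$$

where

- $g:[0,\infty)\to[0,\infty)$ is deterministic and non-decreasing,
- the weights $w_i\geqslant0$ are constants, and
- the due dates $d_i\geqslant0$ are independent of the processing times and have distribution functions $F_i$.

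The mean functions are then non-decreasing, and finite because $0\leqslant m_i(t)\leqslant w_ig(t)$. The two parts of the next result are Theorems 2 and 3 of Cai and Zhou (2005). The argument for part (i) is theirs.

**THEOREM 2.** *For the costs (2.5), the sequence $(1,2,\dots,n)$ is optimal under either of the following conditions:*

(i) *the $d_i$ are identically distributed and $\lambda_1w_1\geqslant\cdots\geqslant\lambda_nw_n$;*

(ii) *$g$ is convex, $g(0)=0$, and $\lambda_1w_1F_1(x)\geqslant\cdots\geqslant\lambda_nw_nF_n(x)$ for all $x\geqslant0$.*

*Proof.* Fix $t>s\geqslant0$ and put $\psi(x)=G(t-x)-G(s-x)\geqslant0$. By Theorem 1, it suffices to show that

$$\lambda_i[m_i(t)-m_i(s)]=\lambda_iw_i\mathrm{E}[\psi(d_i)]=\int_0^\infty\lambda_iw_i\Pr(\psi(d_i)\geqslant y)\,\mathrm{d}y \tag{2.6}$$

is non-increasing in $i$. Under (i) this holds because $\mathrm{E}[\psi(d_i)]$ does not depend on $i$.

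Under (ii), $G(x)=g(\max\{x,0\})$ is convex on the real line. Hence $\psi$ is continuous and non-increasing, and it vanishes for $x\geqslant t$. For each $y>0$, the set $\{x\geqslant0:\psi(x)\geqslant y\}$ is therefore empty or an interval $[0,x_y]$. The last integrand in (2.6) is accordingly $0$ or $\lambda_iw_iF_i(x_y)$, and so is non-increasing in $i$. □

## 3. Examples of applications

The proof of Theorem 1 uses less than the model provides, as two examples illustrate. The first has costs that are not monotone, and the second allows the sequence to be chosen as the work proceeds.

**EXAMPLE 2.** Monotonicity of the individual $m_i$ served only to ensure that they are measurable, bounded below, and bounded on compact intervals. Theorem 1 therefore holds for all mean functions with these three properties that satisfy (2.1). In the proof, one subtracts a lower bound for $m_i$ in place of $m_i(0)$.

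Consider the earliness and tardiness costs

$$f_i(t)=\alpha_i(d_i-t)^++\beta_i(t-d_i)^+$$

with constants $\alpha_i,\beta_i\geqslant0$ (compare Cai and Zhou, 2000). Let the due dates be independent of the processing times, each distributed as a variable $d\geqslant0$ with finite mean. Then $m_i=\alpha_iu+\beta_iv$, where $u(t)=\mathrm{E}[(d-t)^+]$ is non-increasing, $v(t)=\mathrm{E}[(t-d)^+]$ is non-decreasing, and both are continuous and non-negative. Moreover,

$$\lambda_jm_j-\lambda_im_i=(\lambda_j\alpha_j-\lambda_i\alpha_i)u+(\lambda_j\beta_j-\lambda_i\beta_i)v.$$

Hence (2.1) holds if $\lambda_i\alpha_i$ is non-decreasing in $i$ and $\lambda_i\beta_i$ is non-increasing in $i$. In that case $(1,\dots,n)$ is optimal among sequences processed without idle time.

**EXAMPLE 3.** Under the assumptions of Theorem 1, suppose that the next job may be chosen at each completion by a measurable rule. The rule may depend on the processing times of the jobs already finished, but not on the realized cost processes. Preemption and idle time are still excluded.

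Changing $p_i$ alters nothing that happens before job $i$ starts. Thus $S_i$ is a function of the other processing times and is independent of $p_i$, so Step 1 remains valid. Step 2 holds for every realization and every sequence, and in particular for the sequence that the rule produces. Consequently no such rule has a smaller expected cost than the fixed sequence $(1,\dots,n)$. For results on dynamic policies under an agreement condition, see Pinedo (2002).

## 4. Concluding remarks

The proof separates the probabilistic part of the Cai–Zhou theorem from the scheduling part. The exponential distribution is used once, for one job at a time, through the proportionality of its density and its survival function. The hypothesis (2.1) is also used once, after all processing times have been fixed. The distribution of $p_i+p_j$ is therefore never needed, and equal rates or discontinuous costs call for no special treatment.

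The proof also explains the form of the hypothesis. The product $\lambda_im_i(t)$ is the rate at which expected cost accrues while job $i$ is on the machine. Only its increments matter, because adding a constant $c$ to this rate adds $cp_i$ to $K$ under every sequence.

## References

Brémaud, P. (1981), *Point Processes and Queues: Martingale Dynamics*, Springer, New York.

Cai, X., Wu, X. and Zhou, X. (2007), Single-machine scheduling with general costs under compound-type distributions. *Journal of Scheduling* 10, 77–84.

Cai, X. and Zhou, X. (2000), Asymmetric earliness and tardiness scheduling with exponential processing times on an unreliable machine. *Annals of Operations Research* 98, 313–331.

Cai, X. and Zhou, X. (2005), Single-machine scheduling with exponential processing times and general stochastic cost functions. *Journal of Global Optimization* 31, 317–332.

Etesami, S.R. (2019), An optimal control framework for online job scheduling with general cost functions. arXiv:1906.02644.

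Jäger, S. and Skutella, M. (2018), Generalizing the Kawaguchi–Kyan bound to stochastic parallel machine scheduling. In: *Proceedings of STACS 2018*, LIPIcs, Article 43. arXiv:1801.01105.

Lawler, E.L. and Sivazlian, B.D. (1978), Minimization of time-varying costs in single-machine scheduling. *Operations Research* 26, 563–569.

Pinedo, M. (2002), *Scheduling: Theory, Algorithms, and Systems*, 2nd edn., Prentice Hall, Upper Saddle River, NJ.

Pinedo, M. (2020), Stochastic scheduling models. In: Lenstra, J.K. and Shmoys, D.B. (eds.), *Elements of Scheduling*, Chapter 15. arXiv:2001.06005.

Righter, R. and Shanthikumar, J.G. (1992), Extension of the bivariate characterization for stochastic orders. *Advances in Applied Probability* 24, 506–508.

Smith, W.E. (1956), Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3, 59–66.
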